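# Sampling Without Calibration: Sub-Nyquist Acquisition of Multiband Signals by Unknown Analog Hardware

Claude

*Autonomous unpublished manuscript*

*Abstract*—Guarantees for spectrum-blind samplers, including the modulated wideband converter, assume that the analog front end is known and satisfies a rank condition. We show that both assumptions can be dropped, at no cost in sampling rate, if the channels run on incommensurate clocks. Each channel may be any nonzero causal, stable, linear periodic circuit, and only its clock rate is known. For signals with $N$ unknown bands of total width $\Omega$, samples at a total rate arbitrarily close to $2\Omega$ determine every input up to a single time-invariant filter. Under a coprimeness condition, that filter is a gain and a delay. The rate is optimal: unknown carriers cost a factor of two over the Landau rate, unknown hardware costs a factor of two, and the two together still cost only a factor of two. We also prove stability, and give an algorithm that recovers long transmissions from a number of uncalibrated channels that does not depend on the Nyquist rate.

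## I. Introduction

A wideband receiver typically observes a few narrow transmissions. If they occupy a total bandwidth $\Omega$ and their carriers are given, the least rate for stable sampling is $\Omega$ [1]. If the carriers are unknown and the spectrum is sparse, the least rate is $2\Omega$ [2], [3].

Mishali and Eldar [4] brought this theory close to hardware with the modulated wideband converter (MWC). Each channel multiplies the input by a periodic waveform, filters the product, and samples it slowly. They proved that $2N$ channels determine every signal with $N$ bands, provided that the filters are ideal and that every $2N$ columns of a certain matrix are independent. They also observed that periodicity is the only property of the waveforms that must be accurate, since the matrix can be measured afterwards.

Two burdens remain. The rank condition is hard to check, and the choice of waveforms was left open in [4]. The matrix must also be measured, in practice by injecting test signals across the Nyquist range [5]. Errors in this measurement leak strong transmissions into weak ones. It is natural to ask how much a receiver really has to know about its own hardware.

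Our main result is that the clock rates suffice. We give every channel its own clock, with rationally independent rates, and treat all waveforms, filters and delays as unknown. The samples then determine every multiband input up to one linear time-invariant distortion (Theorem 3). This holds at total rates approaching $2\Omega$, and with the same $2N$ channels as in [4]. There is no rank condition and no statistical or genericity assumption on the signal or the circuits. The rate cannot be lowered even when the carriers are known (Theorem 2).

Our second contribution concerns reconstruction. We prove a uniform stability bound for every known front end with exponentially decaying kernels and nonvanishing responses, and deduce robustness for unknown ones (Theorem 4). We then give a self-calibrating algorithm with explicit error bounds (Theorem 5).

Section II states the problem. Section III analyzes the samples and determines the minimal rate. Section IV treats reconstruction, and Section V reviews related work.

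## II. Formulation and Background

### A. Problem formulation

Signals belong to $L_2(\mathbb R)$ and may be real or complex. We write $X(f)=\int x(t)e^{-j2\pi ft}dt$. Identities between functions of $f$ hold almost everywhere (a.e.).

*Definition 1:* The model $\mathcal M_\Omega$ consists of the signals whose spectrum lies in at most $N$ compact intervals (bands) of total length at most $\Omega$. The model $\mathcal M_B$ requires instead that each band have length at most $B$; in that case we put $\Omega=NB$.

The bands may lie anywhere. When a Nyquist range $\mathcal F=[-f_{\rm NYQ}/2,f_{\rm NYQ}/2]$ is needed, we say so.

A *kernel* is a finite complex measure on $[0,\infty)$, that is, a causal and stable impulse response. A *front end* is a list of $m\ge2$ nonzero kernels $h_i$. With clock rates $f_i=1/T_i$, it produces the samples
$$y_i[n]=(h_i*x)(nT_i),\qquad n\in\mathbb Z,\quad 1\le i\le m. \tag{1}$$
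The response $H$ of a nonzero kernel is the boundary function of a bounded analytic function in a half-plane. Hence [6]
$$\int\frac{\big|\log|H(f)|\big|}{1+f^2}\,df<\infty,\qquad\text{and in particular } H\ne0\ \text{a.e.} \tag{2}$$

If the front end is unknown, a filter common to all channels cannot be told apart from a filter applied to $x$. We ask that this be the only ambiguity in the signal.

*Definition 2:* The clocks are *calibration-free* for a model if the following holds for all front ends $(h_i),(h_i')$ and all $x,x'$ in the model. If the two pairs produce the same samples, then
$$h_i*x=h_i'*x'\quad\text{for more than half of the channels } i. \tag{3}$$

The equality in (3) is between continuous-time signals at their original carriers, so no aliasing remains in it.

### B. A common clock requires calibration

In [4] all channels have the same period $T_p$. Let $u$ be any $T_p$-periodic trigonometric polynomial. Then the input $u(t)x(t)$ with kernels $h_i(s)$ gives the same samples as the input $x(t)$ with kernels $u(-s)h_i(s)$. An uncalibrated converter with a common clock therefore cannot even locate the carriers, however many channels it has.

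## III. Sampling

### A. System description

We change the MWC in one respect: the waveform and the sampler of channel $i$ are driven by their own clock, of rate $f_i$. Throughout Sections III and IV-A, except in Theorem 2, we assume that
$$\sum_i n_if_i=0,\quad n\in\mathbb Z^m\quad\Longrightarrow\quad n=0. \tag{4}$$
Almost every choice of rates satisfies (4). We write $f_{\min}=\min_if_i$.

A mixer with a $T_i$-periodic waveform $p_i$, followed by a causal filter $g_i$, obeys (1) with $h_i(s)=g_i(s)p_i(-s)$. More generally, (1) describes any causal, stable, linear $T_i$-periodic circuit sampled once per period. Input filters, cable delays and clock offsets are all absorbed in $h_i$.

By Poisson summation,
$$Y_i(f):=T_i\sum_ny_i[n]e^{-j2\pi fnT_i}=\sum_{l\in\mathbb Z}H_i(f+lf_i)X(f+lf_i). \tag{5}$$

### B. Frequency domain analysis

We study a more general situation. Let $E_1,\dots,E_r$ be nonempty compact sets, and let $S_k$ be a measurable function vanishing outside $E_k$. Let $H_{ik}$ be responses of kernels, possibly zero. Put
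$$W_i=\sum_{k=1}^rH_{ik}S_k,\qquad Y_i(f)=\sum_lW_i(f+lf_i). \tag{6}$$
Channel $i$ *hides its input* if $W_i\ne0$ but $Y_i=0$. Two explanations of the same samples lead to (6) with $r=2$ and $W_i=H_iX-H_i'X'$. Our goal is to bound the number of hiding channels.

Aliasing links the frequencies $f+\phi(n)$, where $n\in\mathbb Z^m$ and $\phi(n)=\sum_in_if_i$. We first solve a finitely supported version of the problem on this lattice, and then transfer the answer to functions.

Let $\mathcal A$ be the ring generated by the constants and the translates of the responses under consideration. Its elements are responses of kernels, so by (2) its nonzero elements are nonzero a.e. Thus $\mathcal A$ has a field of fractions $\mathbb F$, and $G^{[n]}(f)=G(f+\phi(n))$ defines an automorphism of $\mathbb F$.

An *array* is a finitely supported map $\xi:\mathbb Z^m\to\mathbb F$. Arrays form a vector space over $\mathbb F$ under the twisted multiplication
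$$(G\star\xi)(n)=G^{[n]}\xi(n).$$
Multiplication by $G\neq0$ preserves supports.

An *$i$-line* is a line of $\mathbb Z^m$ parallel to the $i$th axis. An array is *$i$-paired* if no $i$-line meets its support in exactly one point. A *layering* is a partition of $\mathbb Z^m$ into layers such that $|\phi(n)-\phi(n')|<f_{\min}$ whenever $n,n'$ share a layer.

*Lemma 1:* Let $\mathcal V$ be a $\star$-subspace of arrays, of finite dimension $D\ge1$, that is closed under restriction to layers. Then $\mathcal V$ contains a nonzero $i$-paired array for at most $D-1$ indices $i$.

*Proof:* Call such indices bad, and use induction on $D$. Suppose that some index $k$ is bad. The degree of a nonzero array will mean the largest value of $n_k$ on its support.

For $a\in\mathbb Z$, let $\mathcal V_a$ consist of the restrictions to the hyperplane $n_k=a$ of those elements of $\mathcal V$ that are supported in $n_k\le a$. Each $\mathcal V_a$ is closed under restriction to layers, and $\sum_a\dim\mathcal V_a=D$. For $i\ne k$, every $i$-line lies in one such hyperplane. Hence each bad $i\ne k$ is bad for some $\mathcal V_a$.

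We claim that at least two of the $\mathcal V_a$ are nonzero. Let $\xi\in\mathcal V$ be nonzero and $k$-paired, and maximize
$$\omega(n)=f_kn_k-\phi(n)$$
over its support. Since $\omega$ is constant on $k$-lines, there are two maximizers $p,p'$ with $p_k\ne p_k'$. If $n$ lies in the support and in the layer of $p$, then
$$f_k(n_k-p_k)\le\phi(n)-\phi(p)<f_k,$$
so $n_k\le p_k$. The restriction of $\xi$ to that layer therefore has degree $p_k$. Similarly, $\mathcal V$ has an element of degree $p_k'$. This proves the claim.

In particular, no index is bad when $D=1$. For $D>1$ the induction hypothesis applies to each nonzero $\mathcal V_a$, and the number of bad indices is at most
$$1+\sum_{a:\,\mathcal V_a\ne0}(\dim\mathcal V_a-1)\le D-1.\qquad∎$$

Call $\boldsymbol\xi=(\xi_1,\dots,\xi_r)$ a *null tuple* if, for every $i$, the array
$$\Xi_i=\sum_kH_{ik}\star\xi_k$$
sums to zero along every $i$-line. Each $\Xi_i$ is then $i$-paired. Applying Lemma 1 to the span of the restrictions of the $\xi_k$ to layers gives:
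$$\text{if }\xi_k\text{ meets at most }K_k\text{ layers, then at most }\textstyle\sum_kK_k-1\text{ of the }\Xi_i\text{ are nonzero.} \tag{7}$$

Next, fix $\gamma>0$ and let $E^\gamma$ denote the closed $\gamma$-neighborhood of $E$. A tuple is *$b$-admissible* if $\xi_k(n)=0$ whenever $b+\phi(n)\notin E_k^\gamma$. Let $Q_R=\{-R,\dots,R\}^m$.

*Lemma 2:* Let $m\ge2$. There is an integer $R$ with the property below. It depends only on $m,r,\gamma$, an upper bound on the diameter of $\bigcup_kE_k$, and positive upper and lower bounds on the rates.

Let $b\in\mathbb R$ and $G_1,\dots,G_r\in\mathcal A$. Suppose that $\sum_kG_k\star\xi_k=0$ for every $b$-admissible null tuple supported in $Q_R$. Then $V=\sum_kG_kS_k$ satisfies
$$\sum_{n\in\Theta}a_n(f)V(f+\phi(n))=\sum_{i,n}c_{i,n}(f)Y_i(f+\phi(n)),\qquad|f-b|\le\gamma. \tag{8}$$
Here both sums are finite, $\Theta\subset Q_R$ is nonempty, and $|\phi(n)|\le\gamma/2$ on $\Theta$. The coefficients belong to $\mathcal A$ and do not depend on the $S_k$, and every $a_n$ is nonzero.

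In particular, if all $Y_i=0$, then $b$ is not the least point of the essential support of $V$.

*Proof:* Let $\Sigma=\{n:b+\phi(n)\in\bigcup_kE_k^\gamma\}$. Choose an integer $\ell\geq1$ such that $\ell f_{\min}$ is at least the diameter of $\bigcup_kE_k^\gamma$. Two points of $\Sigma$ on an $i$-line are then at most $\ell$ steps apart.

Consider the following finite linear system over $\mathbb F$, with ordinary scalar multiplication. The unknowns are the entries $\xi_k(n)$, $n\in Q_{R+\ell}$, that $b$-admissibility allows. For each $i$ and each $i$-line meeting $\Sigma\cap Q_R$, we require that $\Xi_i$ sum to zero on that line. All points of $\Sigma$ on such a line lie in $Q_{R+\ell}$.

A solution that vanishes outside $Q_R$ is an admissible null tuple, so it has $\sum_kG_k\star\xi_k=0$. Therefore the linear map that sends a solution to $\sum_kG_k\star\xi_k$ has rank at most
$$r\,|\Sigma\cap(Q_{R+\ell}\setminus Q_R)|\le2rm\ell(\ell+1)(2R+2\ell+1)^{m-2}. \tag{9}$$
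To obtain this count, choose a coordinate of modulus greater than $R$, and then $m-2$ further coordinates. At most $\ell+1$ values remain for the last one.

On the other hand, the set $\Theta_0=\{n\in Q_R:|\phi(n)|\le\gamma/2\}$ satisfies
$$|\Theta_0|\ge\frac{(R+1)^m}{1+2R\sum_if_i/\gamma}. \tag{10}$$
Indeed, $\phi$ maps at least this many points of $\{0,\dots,R\}^m$ into one interval of length $\gamma/2$, and we may subtract one of them from all of them.

The bound (10) grows like $R^{m-1}$, and (9) like $R^{m-2}$. Fix $R$ so that (10) exceeds (9). Then some nontrivial form
$$\sum_{n\in\Theta_0}a_n\sum_kG_k^{[n]}\xi_k(n)$$
vanishes on all solutions. It is consequently an $\mathbb F$-linear combination of the line sums that define the system. After clearing denominators, this is an identity of linear forms with coefficients in $\mathcal A$.

Evaluate the coefficients at $f$, where $|f-b|\le\gamma$, and substitute the numbers $S_k(f+\phi(n))$ for the unknowns. These numbers vanish at all inadmissible positions, so each line sum becomes a value of $Y_i$. This is (8), with $\Theta=\{n:a_n\ne0\}$.

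Finally, suppose that all $Y_i=0$ and that $V=0$ below $b$. By (4), a unique $n^*$ maximizes $\phi$ on $\Theta$. For small $t>0$, put $f=b-\phi(n^*)+t$ in (8). All terms with $n\ne n^*$ vanish, and $a_{n^*}\ne0$ a.e. Hence $V=0$ on an interval to the right of $b$ as well. ∎

A *slicing* is a partition of the frequency axis into sets, called slices, within each of which any two frequencies differ by less than $f_{\min}$. A compact set *occupies at most $K$ slices* if some neighborhood of it meets at most $K$ slices.

*Theorem 1 (Few channels hide):* Suppose that $E_k$ occupies at most $K_k$ slices of a common slicing. Then at most $K_1+\dots+K_r-1$ channels in (6) hide their input.

*Proof:* Let $D=\sum_kK_k$. If $D=1$, no two occupied frequencies alias, and there is nothing to prove. Otherwise, suppose that $D$ channels hide, and discard all the others. Now $m=D\ge2$ and all $Y_i=0$. Choose $\gamma$ so that $E_k^{2\gamma}$ meets at most $K_k$ slices.

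Let $b_i$ be the least point of the essential support of $W_i$. By Lemma 2 with $G_k=H_{ik}$, there is a $b_i$-admissible null tuple with $\Xi_i\ne0$. Since $\phi(\mathbb Z^m)$ is dense, infinitely many $p\in\mathbb Z^m$ satisfy $|\phi(p)-b_i|\le\gamma$. For such a $p$, translate the tuple by
$$\tilde\xi_k(n)=\big(\xi_k(n-p)\big)^{[p]}.$$
The result is again a null tuple with $\Xi_i\ne0$, and $\tilde\xi_k(n)\ne0$ implies $\phi(n)\in E_k^{2\gamma}$.

Choose the $m$ translations so that the translated tuples have disjoint supports. Their sum is a null tuple in which all $D$ arrays $\Xi_i$ are nonzero. Taking the preimages of the slices under $\phi$ as layers, we contradict (7). ∎

### C. Choice of parameters

We first record what no system can do. Part 1 below follows the argument of [2].

*Theorem 2 (Necessary conditions):* Consider $\mathcal M_\Omega$ with $N\ge2$, or $\mathcal M_B$ with even $N$, and arbitrary rates.

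1. If $\sum_if_i<2\Omega$, then (3) can fail even when the front end is known.
2. If $\sum_if_i+\max_if_i<2\Omega$, then (3) can fail even when the spectrum is known to lie in $[-\Omega/2,\Omega/2]$.

*Proof:* For a set $I$ of channels, let $u_I(t)=g(t)\prod_{i\in I}\sin(\pi f_it)$, where $g\ne0$ is real and has a sufficiently narrow spectrum around zero. Let every $h_i$ be the unit impulse.

For Part 1, let $I$ contain all channels. The spectrum of $u_I$ lies in $[-\Omega,\Omega]$. Let $x$ be its component in $[-\Omega/2,\Omega/2]$, and put $x'=x-u_I$. These are distinct signals of the model with equal samples.

For Part 2, split the channels into two groups $I,I'$, each of total rate less than $\Omega$. Put $x=u_{I'}+u_I$ and $x'=u_{I'}-u_I$. Take $h_i'=h_i$ on $I$ and $h_i'=-h_i$ on $I'$. Then $h_i*x-h_i'*x'$ equals $2u_I$ on the first group and $2u_{I'}$ on the second. It is nonzero in every channel, and its samples vanish. ∎

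*Theorem 3 (Sufficient conditions):* Clocks satisfying (4) are calibration-free in each of the following cases.

| Case | Model | Rates | Channels |
|---|---|---|---|
| (a) | $\mathcal M_\Omega$ | arbitrary | $m\ge2N+2\Omega/f_{\min}$ |
| (b) | $\mathcal M_B$ | $f_{\min}>B$ | $m\ge3N$ |
| (c) | $\mathcal M_B$, spectrum in $\mathcal F$ | $B<f_p\le f_i\le f_p+\delta$ | $m\ge2N$ |

In (c), $f_p>B$ is arbitrary, and $\delta>0$ depends only on $m,B,f_p$ and $f_{\rm NYQ}$.

*Proof:* Let $E,E'$ be the unions of the bands of $x,x'$, and put $W_i=H_iX-H_i'X'$. Equality of the samples means that all $Y_i$ in (6) vanish. We must show that $W_i=0$ for more than half of the channels.

*Cases (a) and (b).* We first find a slicing in which $E,E'$ occupy at most $K,K'$ slices, with $K+K'\le m$.

In (a), use half-open intervals of length $f_{\min}$ with a uniformly random offset. A band of length $\lambda$ meets $1+\lambda/f_{\min}$ of them on average, and almost surely no band endpoint falls on a boundary. Some offset therefore gives $K+K'\le2N+2\Omega/f_{\min}$.

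In (b), enlarge all bands slightly, keeping their lengths below $f_{\min}$. List those of $x$ first, and remove from each band the ones listed before it. Use the resulting sets as slices, and slice the rest of the axis arbitrarily. Then $K\le N$ and $K'\le2N$.

By symmetry we may assume $K\le m/2$. Theorem 1 with $r=2$ gives a channel $i_0$ with $H_{i_0}X=H'_{i_0}X'$. By (2), $S=X/H'_{i_0}$ is a well-defined measurable function supported in $E$, and
$$W_i=(H_iH'_{i_0}-H_i'H_{i_0})\,S.$$
Theorem 1 with $r=1$ now shows that at most $K-1<m/2$ of the $W_i$ are nonzero.

*Case (c).* Let $\gamma=(f_p-B)/5$. Take $R$ from Lemma 2 for $r=2$, diameter $f_{\rm NYQ}$ and rates in $[f_p,2f_p]$. Put $\delta=\gamma/(mR)$. On $Q_R$ we have
$$\Big|\phi(n)-f_p\sum_in_i\Big|\le\gamma.$$
We may thus use the level sets of $\sum_in_i$ as layers inside $Q_R$, and singletons outside. On different level sets in $Q_R$, the values of $\phi$ differ by more than $B+2\gamma$. Hence, for any $b$, each component of a $b$-admissible null tuple $(\xi,\xi')$ supported in $Q_R$ meets at most $N$ layers.

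Suppose that the tuple is nonzero. By (7), some array $\Xi_{i_0}=H_{i_0}\star\xi-H'_{i_0}\star\xi'$ vanishes. Thus $\xi'=\lambda\star\xi$ with $\lambda=H_{i_0}/H'_{i_0}$, the array $\xi$ is nonzero, and
$$\Xi_i=(H_i-\lambda H_i')\star\xi.$$
Lemma 1, applied to the span of the restrictions of $\xi$ to layers, shows that $H_i/H_i'=\lambda$ for at least $m-N+1>m/2$ channels.

At most one element of $\mathbb F$ can equal $H_i/H_i'$ for more than half of the channels. If there is one, let $I$ be the set of those channels. If there is none, all the tuples above are zero, and we let $I$ contain every channel. In both cases $I$ is independent of $b$ and of the tuple, and $\Xi_i=0$ for $i\in I$. By Lemma 2, the support of $W_i$, $i\in I$, has no least point. Hence $W_i=0$. ∎

In case (a), choose rates in $[f_p,(1+\epsilon)f_p]$ and $m=\lceil2N+2\Omega/f_p\rceil$. The total rate is then at most
$$(1+\epsilon)\big(2\Omega+(2N+1)f_p\big),$$
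which tends to $2\Omega$ as $\epsilon,f_p\to0$. By Theorem 2, **the infimum of calibration-free sampling rates is exactly $2\Omega$**. No bound on the carriers is needed. Case (c) approaches the same rate with the $2N$ channels of [4].

### D. What the samples determine

Equation (3) says that $X'=(H_i/H_i')X$ for some $i$. By (2), the spectral support is determined exactly. Moreover, if $|H_i/H_i'-1|\le\epsilon$ for all channels, then
$$|X'(f)-X(f)|\le\epsilon|X(f)|.$$
Thus no explanation that is consistent with the samples moves energy from a strong transmission into a weak one.

If the front end is known, then $x'=x$. For $\mathcal M_B$, this needs only $2N$ channels with $f_{\min}>B$, by Theorem 1 applied to $X-X'$. Incommensurate clocks therefore make the rank condition of [4] unnecessary for causal filters, whatever the waveforms.

The remaining filter is removed by the classical coprimeness condition of blind channel identification [7].

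*Corollary 1:* In Theorem 3, suppose that all kernels have compact support, and that in each front end no two responses share a complex zero. Then equal samples imply $x'(t)=c\,x(t-t_0)$ for some $c\ne0$ and some real $t_0$.

*Proof:* We may assume $x\ne0$. At least two channels $i,k$ satisfy (3). Hence $H_iH_k'=H_kH_i'$ on a set of positive measure, and so on all of $\mathbb C$. By coprimeness, $H_i$ and $H_i'$ have the same zeros with the same multiplicities. They are entire functions of exponential type, so Hadamard's theorem gives $H_i/H_i'=ce^{\alpha f}$. If $\operatorname{Re}\alpha\ne0$, then $H_i$ decays exponentially on a half-axis, contrary to (2). Thus $\alpha$ is imaginary. ∎

For example, take fixed waveform shapes with nonzero mean, each integrated over one period. The zeros of $H_i$ are nonzero and scale with $f_i$, so coprimeness holds for almost all rates.

## IV. Reconstruction

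### A. Stability

Throughout this section, spectra lie in $\mathcal F$. We write $\Phi x=(Y_1,\dots,Y_m)$, with $Y_i$ normed in $L_2[0,f_i]$. A front end is *regular* if its responses have no zeros in $\mathcal F$ and $\int e^{\alpha s}d|h_i|(s)<\infty$ for all $i$ and some $\alpha>0$.

*Theorem 4 (Stability):* Assume one of the cases of Theorem 3.

1. For every regular front end there is $c>0$ such that $\|\Phi x-\Phi x'\|\ge c\|x-x'\|$ for all $x,x'$ in the model.
2. Let $(h_i^q)$, $q=1,2,\dots$, be front ends that are regular uniformly in $q$: the exponential integrals are bounded for a common $\alpha$, and the $|H_i^q|$ are bounded below on $\mathcal F$. Let $x^q$ belong to the model. If their samples converge to those of a pair $(h_i),x$, with $x$ in the model, then
$$\min_i\|h_i^q*x^q-h_i*x\|\to0.$$

*Proof:* *Part 1.* Suppose that $Z_q$ are spectra of differences of model signals, with $\|Z_q\|=1$ and with samples tending to zero. Pass to a subsequence along which all band endpoints converge. The slicings in the proof of Theorem 3 show that the $2N$ limiting bands together occupy at most $m$ slices; in case (c), use the slicing of case (b). For large $q$, all $Z_q$ are therefore supported in one compact set $E\subset\mathcal F$ that occupies at most $m$ slices.

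Take $r=1$ and a small $\gamma$. By (7), every admissible null tuple is zero. Hence (8) holds at every $b$ with $V=Z_q$, and its right side tends to zero in $L_2$. Its coefficients are real-analytic, so $a_{n^*}$ has isolated zeros.

Let $\mathcal Z$ be the set of frequencies that have no neighborhood on which $Z_q\to0$ in $L_2$. It is a nonempty compact subset of $E$. We claim that it is finite.

Otherwise, let $b$ be its least accumulation point. Let $u\ne b$ be close to $b$, and put $f=u-\phi(n^*)$ in (8). Then $a_{n^*}(f)\ne0$. Each other argument $f+\phi(n)$ lies in a small punctured neighborhood of a point below $b$, and hence outside $\mathcal Z$. By (8), $u\notin\mathcal Z$. This contradicts the choice of $b$.

Now put $v_q(t)=(Z_q(z+t))_{z\in\mathcal Z}$. Let $M(t)$ be the matrix whose row $(i,z)$ has the entry $H_i(z'+t)$ at each $z'\in\mathcal Z\cap(z+f_i\mathbb Z)$, and zeros elsewhere. For all small $t_0>0$, (5) gives
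$$\int_{-t_0}^{t_0}\|v_q(t)\|^2dt\to1,\qquad\int_{-t_0}^{t_0}\|M(t)v_q(t)\|^2dt\to0.$$
By continuity, $M(0)$ has a null vector $v\ne0$.

Choose $z_0$ in the support of $v$, and let $\xi$ be the indicator of $\{n:z_0+\phi(n)\in\operatorname{supp}v\}$. This set is finite by (4). Since no $H_i$ vanishes on $\mathcal Z$, the array $\xi$ is $i$-paired for all $m$ indices. It meets at most $m$ layers, which contradicts Lemma 1.

*Part 2.* It suffices to treat a further subsequence of any given subsequence. We may therefore assume that the kernels converge weakly to a regular front end $(h_i')$. The responses then converge uniformly on $\mathcal F$, so $\|\Phi^q-\Phi'\|\to0$. Part 1 gives
$$c\|x^q\|\le\|\Phi'x^q\|\le O(1)+o(1)\|x^q\|,$$
so $x^q$ is bounded. Hence $\Phi'x^q$ converges, and Part 1 shows that $x^q$ is a Cauchy sequence. Its limit $x'$ belongs to the model and satisfies $\Phi'x'=\Phi x$. Theorem 3 completes the proof. ∎

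### B. A self-calibrating receiver

Theorem 4 covers every input, but its constant is not explicit. We now give an explicit procedure for transmissions that last many sampling periods.

Fix any $x\in\mathcal M_B$ with $\|x\|=1$, and assume $f_{\rm NYQ}\ge B$. The ratio of energy to peak power,
$$n_x=B/\|x\|_\infty^2,$$
measures the duration of $x$ in units of $1/B$.

The channels are drawn independently. The rate $f_i$ is uniform on $[B,2B]$, and the circuit may depend on $f_i$ in any way. Each kernel also includes an unknown clock offset $\theta_i$, which is a delay uniform on $[0,T_i]$ given the rate and the circuit. The receiver knows the rates, and two constants $\kappa,\Lambda\ge1$ such that
$$|h_i(s)|\le\Lambda Be^{-Bs/\Lambda},\qquad\kappa^{-1}\le|H_i|\le1\ \text{ on }\mathcal F. \tag{11}$$
Sign waveforms can meet (11) with an absolute $\kappa$. One may use the coefficients of a flat Littlewood polynomial [8], with at least $f_{\rm NYQ}/B$ signs per period, and integrate over one period.

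Given $0<\epsilon<1$, set
$$m=2+\big\lceil36\kappa^4N\ln(2/\epsilon)\big\rceil,\qquad\beta=\frac\epsilon{4m},\qquad\rho=\frac\beta{16\kappa^3},$$
$$L=\Big\lceil\frac{2\pi\Lambda^3f_{\rm NYQ}}{\rho B}\Big\rceil,\qquad\tau=\frac{\beta^2}{4\kappa^2L},\qquad\eta=\rho\tau,\qquad\mu=\frac1{12\kappa^2N}.$$
The receiver regards each $Y_i$ as a periodic function on $\mathcal F$ and performs three steps.

1. **Correlate.** Split $\mathcal F$ into $L$ equal cells $J$. For $i\ne2$, compute $C_i(J)=\int_JY_i\overline{Y_2}$.
2. **Detect and calibrate.** Let $\hat E$ be the union of the cells with $|C_1(J)|\ge\tau$. On each of them, put $\hat G_i=C_i(J)/C_1(J)$.
3. **Remove the aliases.** Define $\hat\Phi_i:L_2(\hat E)\to L_2[0,f_i]$ by $\hat\Phi_iV=\sum_l(\hat G_iV)(\cdot+lf_i)$. Starting from $V_2=0$, compute
$$V_i=V_{i-1}+\mu\hat\Phi_i^*(Y_i-\hat\Phi_iV_{i-1}),\qquad i=3,\dots,m.$$

*Theorem 5 (Recovery without calibration):* Suppose that $n_x\ge192\,mLN^2\Lambda^4/(\epsilon\eta^2)$. Allow each $Y_i$ an additive error of norm at most $\nu=\eta/(6\sqrt N)$, independent of the other channels. Then, with probability at least $1-\epsilon$,
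$$\|V_m-H_1X\|\le\epsilon.$$

The total rate is $O(\kappa^4NB\log(2/\epsilon))$. The number of filtering and correlation operations, the required duration, and $1/\nu$ are polynomial in $N,\kappa,\Lambda,1/\epsilon$ and $f_{\rm NYQ}/B$.

*Proof:* *Correlations.* First ignore the additive errors, and write $Y_i=H_iX+A_i$, where $A_i$ collects the aliases. Let $V$ be supported in one cell and independent of channel $i$. Then
$$\int A_i\overline V=\int h_i(s)\sum_{l\ne0}\Gamma_s(lf_i)\,ds,$$
where $\Gamma_s$ is the Fourier transform of $x(t-s)\overline{v(t)}$ and $v$ is the inverse transform of $V$. We have $\|\Gamma_s\|\le\|x\|_\infty\|V\|$. Also, $\Gamma_s$ is supported in $N$ intervals of length at most $2B$, so at most $3N$ terms of the sum are nonzero.

The reciprocals of the positive integers in any interval $[a,2a]$ sum to at most $2$. Therefore
$$\mathbb E\sum_{l\ne0}|\Gamma_s(lf_i)|^2=\sum_{l\ne0}\frac1{|l|B}\int_{l[B,2B]}|\Gamma_s|^2\le\frac2B\|\Gamma_s\|^2.$$
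The envelope in (11) has integral $\Lambda^2$. The Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E\Big|\int A_i\overline V\Big|^2\le6N\Lambda^4\|V\|^2/n_x.$$

We apply this bound to both terms in
$$C_i(J)-\int_JH_i\overline{H_2}|X|^2=\int_JA_i\overline{Y_2}+\int_JH_iX\overline{A_2}.$$
Since $\|Y_2\|^2_{L_2(J)}\le N$ and $\|H_iX\|\le1$, the mean square of the left side is at most $24N^2\Lambda^4/n_x$. By Chebyshev's inequality, with probability at least $1-\epsilon/2$, all these deviations are at most $\eta/2$. The additive errors contribute at most $2\sqrt N\nu+\nu^2\le\eta/2$ more. Call this the good event.

*Calibration.* By (11), $|dH_i/df|\le2\pi\Lambda^3/B$, so each response varies by at most $\rho$ on a cell. Put $P_J=\int_J|X|^2$. On the good event, for $f\in J$,
$$\big|C_i(J)-H_i(f)\overline{H_2(f)}P_J\big|\le2\rho P_J+\rho\tau. \tag{12}$$
A rejected cell therefore has $P_J\le4\kappa^2\tau$, and the total rejected energy is at most $\beta^2$.

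An accepted cell has $P_J\ge\tau/2$. It meets the spectrum, and the right side of (12) is at most $4\rho P_J$. Thus $C_i(J)/(\overline{H_2}P_J)$ is within $4\kappa\rho$ of $H_i$. With $G_i=H_i/H_1$, it follows that
$$|\hat G_i-G_i|\le16\kappa^3\rho=\beta\quad\text{on }\hat E.$$

*Alias removal.* Define $\Phi_i$ like $\hat\Phi_i$, with $G_i$ in place of $\hat G_i$, and let $U=1_{\hat E}H_1X$. Consider the ideal iteration
$$F_2=U,\qquad F_i=(I-\mu\Phi_i^*\Phi_i)F_{i-1}.$$
The set $\hat E$ depends only on channels 1 and 2. Condition on these channels, and assume that every accepted cell meets the spectrum. Then $\hat E$ lies in $N$ intervals of length at most $3B$, so $\|\Phi_i\|\le\kappa\sqrt{3N}$.

Averaging over $\theta_i$ cancels the cross terms between different aliases. Hence, for $F$ independent of channel $i$,
$$\mathbb E\|\Phi_iF\|^2=\mathbb E\|G_iF\|^2\ge\kappa^{-2}\,\mathbb E\|F\|^2.$$
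Since $0\le\mu\Phi_i^*\Phi_i\le I$, we obtain
$$\mathbb E\|F_m\|^2\le(1-\mu\kappa^{-2})^{m-2}\le(\epsilon/2)^3.$$
By Markov's inequality, $\|F_m\|\le\epsilon/2$ except with probability $\epsilon/2$.

On the good event we also have
$$\|\hat\Phi_i-\Phi_i\|\le\beta\sqrt{3N},\qquad\|\hat\Phi_i\|\le2\kappa\sqrt{3N},\qquad\|Y_i-\hat\Phi_iU\|\le2\beta\sqrt{3N}.$$
The actual error obeys
$$U-V_i=(I-\mu\hat\Phi_i^*\hat\Phi_i)(U-V_{i-1})-\mu\hat\Phi_i^*(Y_i-\hat\Phi_iU),$$
and $I-\mu\hat\Phi_i^*\hat\Phi_i$ is a contraction. Each step therefore increases $\|U-V_i-F_i\|$ by at most $\mu(9+12)\kappa N\beta\le2\beta$. Altogether,
$$\|H_1X-V_m\|\le\beta+\|F_m\|+2(m-2)\beta\le\epsilon.\qquad∎$$

## V. Discussion

### A. Related work

The closest architecture is the multirate asynchronous sampler of Rosenthal, Linden and Horowitz [9], from which the idea of unsynchronized channels at different rates comes. It uses pointwise samplers with unknown time offsets and relies on portions of the spectrum that escape aliasing. It does not aim at the minimal rate or at all inputs. The synchronous version [10] and the recent two-frequency converter [11] assume known hardware.

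Generalized sampling [12] requires known filters and a determinant condition. Sampling on unions of incommensurate lattices was studied by Walnut [13], and sampling sets that serve many spectra at once by Olevskii and Ulanovskii [14]. The sampling functionals in these works are known.

Self-calibration in compressed sensing [15], [16] treats finitely many unknown gains, under random or generic hypotheses. Multichannel blind identification [7] uses unaliased outputs. Its compressive version [17] is deterministic, but concerns sparse finite filters observed through samples of their output spectra. We know of no earlier result that determines every multiband input from sub-Nyquist samples when all the channel responses are unknown functions.

Several of our tools are borrowed. Null tuples are a weighted form of the switching components of discrete tomography [18]. The comparison of interior and boundary in Lemma 2 adapts Tamari's counting proof of the Ore condition [19]. Algebraic arguments for time-frequency shifts also appear in [20]. The correlations in Section IV-B are related to coprime spectral estimation [21], and the final step there is a randomized Kaczmarz iteration [22].

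### B. Concluding remarks

Mishali and Eldar identified periodicity as the one feature of a mixing waveform that has to be accurate. With incommensurate clocks, the periods are also all that has to be known, and the minimal rate remains $2\Omega$.

The results have limits. The guarantee at the minimal rate concerns uniqueness and stability. It supplies neither a useful value of the stability constant nor an efficient decoder for every input. Theorem 5 is quantitative, but needs a higher rate and long transmissions, and its constants are far from practical. Closing this gap is the main remaining problem. Nonlinear distortion, clock jitter, and the channel-collapsing scheme of [4] lie outside our analysis.
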